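# A Critical Sample Size for Clustering by Stochastic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multinomial data can be clustered by minimizing, over the labels and their number, the stochastic complexity of the labelled data under the Naive Bayes model class. We ask how much data this criterion can be given before it stops finding the true number of clusters. The source is a mixture of product distributions on $m$ attributes, with all probabilities bounded away from zero and with class separation proportional to $m$, and we let $m\to\infty$. Suppose that the search allows up to $K_{\max}$ clusters, where $2m\le K_{\max}\le\exp(m^{1/3})$. We give an explicit, exponentially small $\gamma$ such that, up to factors $e^{o(m)}$, the criterion finds the true clusters for sample sizes from a polynomial in $m$ up to $1/\gamma$, and finds too many clusters beyond $1/\gamma$. If every attribute is sufficiently weak, this holds with no limit on the number of clusters, and $1/\gamma$ is the inverse square of the Chernoff bound on the Bayes error. For strong attributes some limit is necessary: in an example, the unrestricted criterion fails exponentially earlier.

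## 1 INTRODUCTION

The *Minimum Description Length (MDL)* principle judges a proposed structure in data by the compression it makes possible. In its modern form the code length, called *stochastic complexity*, is given by the *Normalized Maximum Likelihood (NML)* distribution (Shtarkov, 1987; Rissanen, 1996). Clustering fits this principle well. A labelling is good if the labels and the data together have a short code, and labellings with different numbers of clusters are compared on one scale.

Kontkanen, Buntine, Myllymäki, Rissanen, and Tirri (2003) made this practical for multinomial data. They showed how to compute the NML for the Naive Bayes model class, remarked that its class variable may be latent, and proposed clustering as an application. The criterion was developed in (Kontkanen, Myllymäki, Buntine, Rissanen, & Tirri, 2005), and faster ways of computing it followed (Mononen & Myllymäki, 2007).

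In this paper we study what the criterion returns when its model is exactly right. One usually asks how much data is enough. We ask how much is too much. Where the classes overlap, a code that transmits one label per vector wastes probability on the labels it did not choose. The waste per vector is of the order of the Bayes error $\varepsilon$, while the price of a cluster is only logarithmic in the sample size $N$. One might therefore expect spurious clusters to appear at $N\approx1/\varepsilon$.

Earlier work does not locate this point. Maximizing the likelihood over labels is known to give asymptotically biased estimates (Bryant & Williamson, 1978). For continuous data in fixed dimension, criteria of this kind converge to the optimum of their own population objective, which need not be the true mixture (Gallegos & Ritter, 2013; Baudry, 2015). The closest Bayesian relative of our criterion is the integrated completed likelihood (Biernacki, Celeux, & Govaert, 2000, 2010), which in simulations with categorical data has trouble with poorly separated classes (Silvestre, Cardoso, & Figueiredo, 2014). We know of no earlier result that determines the sample size at which such a criterion stops being correct for categorical data.

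We show that extra clusters help essentially only by cutting a class into product sets and reweighting the pieces. When the number of clusters is limited as in the abstract, this gives an explicit critical size between $1/\varepsilon$ and $1/\varepsilon^2$, up to subexponential factors. For weak attributes it is $1/\varepsilon^2$.

Section 2 defines the criterion and states the results. Sections 3 and 4 treat samples below and above the critical size. Section 5 gives examples, including the one in which the limit on the number of clusters matters, and Section 6 concludes.

## 2 STOCHASTIC COMPLEXITY AS A CLUSTERING CRITERION

### 2.1 THE CRITERION

The data $x^N=(x_1,\dots,x_N)$ lie in $\mathcal X=\prod_{i=1}^m\{1,\dots,n_i\}$, where $n_i\ge2$. A *product measure* $g$ on $\mathcal X$ is a nonnegative multiple of a product distribution. We write $|g|$ for the total mass of a measure, $g(F)=\sum_xg(x)F(x)$, and $H^2(g,g')=\sum_x(\sqrt g-\sqrt{g'})^2$. Logarithms are natural.

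For labels $c^N\in\{1,\dots,K\}^N$, the Naive Bayes maximum likelihood $\hat P(x^N,c^N)$ is the maximum of $\prod_tg_{c_t}(x_t)$ over product measures with $\sum_k|g_k|=1$. The maximizing, or *fitted*, measure $g_k$ has the relative size and the attribute frequencies of cluster $k$. The stochastic complexity is

$$-\log\hat P(x^N,c^N)+\log R_K. \tag{1}$$

By (Kontkanen et al., 2003), the normalizing sum, or *regret*, is

$$R_K=\sum_{h_1+\dots+h_K=N}\frac{N!}{h_1!\cdots h_K!}\prod_{k=1}^K\Big[\Big(\frac{h_k}N\Big)^{h_k}\prod_{i=1}^mR^1_{n_i,h_k}\Big], \tag{2}$$

where $R^1_{n,h}$ is the regret of one $n$-valued variable observed $h$ times.

Let $(\hat K,\hat c^N)$ be any minimizer of (1) subject to $K\le K_{\max}$. The choice $K_{\max}=\infty$ is allowed. Since $R_K$ increases strictly with $K$, a minimizer uses all its labels. It also gives each $x_t$ a label $k$ that maximizes the fitted value $g_k(x_t)$, since otherwise relabelling would increase the likelihood.

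### 2.2 THE CRITICAL SAMPLE SIZE

The data are drawn independently from $P=\sum_{a=1}^{K_0}\pi_aP_a$, where $K_0\ge2$ and $P_a=\prod_ip_{ai}$. Throughout we assume that, for fixed $\delta,\sigma>0$,

$$\pi_a\ge\delta,\qquad p_{ai}(v)\ge\delta,\qquad\sum_iH^2(p_{ai},p_{bi})\ge\sigma m\quad(a\ne b). \tag{3}$$

In particular $K_0,n_i\le1/\delta$. The constants in $O$ and $\Omega$, and those denoted by $C$, depend only on $\delta$ and $\sigma$, and $m$ is large. *With high probability* means with probability tending to one as $m\to\infty$, uniformly over the sources and sample sizes considered.

Define

$$\varepsilon=\max_{a\ne b}\ \min_{0\le\lambda\le1}\ \prod_i\sum_vp_{ai}(v)^\lambda p_{bi}(v)^{1-\lambda},$$

$$\gamma=\max_{a\ne b}\ \min_{0\le\lambda\le1}\ \prod_i\ \max_{\emptyset\ne S_i\subseteq\{1,\dots,n_i\}}\frac{\big(\sum_{v\in S_i}p_{ai}(v)^\lambda p_{bi}(v)^{1-\lambda}\big)^2}{p_{ai}(S_i)}. \tag{4}$$

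The number $\varepsilon$ is the Chernoff bound, which gives the exponential order of the Bayes error (Chernoff, 1952).

**Theorem 1.** *Assume (3). There is a constant $\alpha=\alpha(\delta,\sigma)$ such that the following hold with high probability.*

*(a) If $m^\alpha\le N\le e^{-m^{4/5}}/\gamma$ and $K_0\le K_{\max}\le\exp(m^{1/3})$, then $\hat K=K_0$. After renaming the clusters, at most $m\varepsilon N$ labels differ from the true classes.*

*(b) If $N\ge e^{m^{4/5}}/\gamma$ and $K_{\max}\ge K_0+m$, then $\hat K>K_0$.*

Call the source *weak* if $|p_{bi}(v)/p_{ai}(v)-1|\le t_0$ for all $a,b,i,v$. Here $t_0$ is an absolute constant, fixed in Section 3.2. Our value is extremely small, and we have not tried to optimize it.

**Theorem 2.** *The upper limit on $K_{\max}$ in Theorem 1(a) can be dropped if $N\le1/\varepsilon$ or if the source is weak. For weak sources $\gamma=\varepsilon^2$.*

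**Theorem 3.** *The upper limit cannot be dropped in general. For infinitely many $m$ there are two-class binary sources, satisfying (3) with fixed $\delta$ and $\sigma$, for which $K_{\max}=\infty$ and $N=\lceil1.02^{-m}/\gamma\rceil$ give $\hat K>\exp(m^{1/3})$ with high probability.*

### 2.3 BOXES AND OVERLAPS

We have

$$\delta^{2m}\le\varepsilon^2\le\gamma\le\varepsilon\le e^{-\sigma m/2}.$$

The second inequality follows by taking full sets $S_i$ in (4). The third follows by using $(1+\lambda)/2$ in (4) and applying Cauchy–Schwarz. The last follows from $\lambda=1/2$.

If all ratios $p_{bi}(v)/p_{ai}(v)$ are at most $\sqrt2$, then $\gamma=\varepsilon^2$. Indeed, the distribution $q\propto p_{ai}^\lambda p_{bi}^{1-\lambda}$ is then within a factor $\sqrt2$ of $p=p_{ai}$. If $p(S_i)\le1/2$, then $q(S_i)^2\le2p(S_i)^2\le p(S_i)$. If $p(S_i)=1-y\ge1/2$, then $q(S_i)^2\le(1-y/\sqrt2)^2\le p(S_i)$. So the full set attains the inner maximum in (4).

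Put

$$\mu_a=\pi_aP_a,\qquad M=\max_a\mu_a,\qquad\nu_a=\sum_{b\ne a}\min(\mu_a,\mu_b).$$

The *Bayes labelling* gives each vector a class attaining $M$. It has $\hat P\ge\prod_tM(x_t)$.

A *box* is a product set $S=\prod_iS_i$, possibly empty. Its complement is a disjoint union of at most $m$ boxes, obtained by looking at the first coordinate that leaves $S$. Since $\min(\mu_a,\mu_b)\le P_a^\lambda P_b^{1-\lambda}$, definition (4) gives

$$\nu_a(S)=O\big(\sqrt{\gamma\mu_a(S)}\big)\quad\text{for every box }S. \tag{5}$$

This extends to product measures $g\le T\mu_a$. Write $g/\mu_a=T'\prod_if_i(x_i)$ with $T'\le T$ and $0\le f_i\le1$. Thresholding the $f_i$ at independent uniform levels gives a random box $S$ with $g/\mu_a=T'\,\mathbb E1_S$. By (5) and Jensen's inequality,

$$\nu_a(g/\mu_a)=O\big(\sqrt{T\gamma|g|}\big). \tag{6}$$

### 2.4 THE PRICE OF A CLUSTER

**Lemma 1.** *For $N\ge2$ we have $0\le\log R_K=O(Km\log N)$. For $K_0<K\le N$,*

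$$\log R_K-\log R_{K_0}\ge Km\,\big(\Omega(\log(N/K))-O(1)\big).$$

*Proof.* Each value of the sufficient statistics contributes at most one to $R_K$, which gives the first bound.

For bounded $n$, $R^1_{n,h}$ is within a constant factor of $(h+1)^{(n-1)/2}$ (Xie & Barron, 2000). Let $d=\sum_i(n_i-1)\ge m$. Keeping one term of (2) with nearly equal $h_k$ and using Stirling's formula gives

$$\log R_K\ge\tfrac12K(d-1)\log(N/K)-O(Km).$$

Bounding all terms gives $\log R_{K_0}\le\frac12K_0(d+2)\log N+O(m)$. Replacing $\log N$ by $\log(N/K)$ here costs $O(Km)$. Finally, $K(d-1)-K_0(d+2)=\Omega(Km)$. ∎

**Lemma 2.** *If $K_{\max}\ge K_0$ and $N\ge2$, then with high probability $\hat K=O(mN\varepsilon+m\log N)$.*

*Proof.* Let $q_K(x^N)$ be the largest value of $\hat P/R_K$ over labellings that use all $K$ labels. Labels can be permuted, so $\sum_{x^N}K!\,q_K(x^N)\le1$. By Markov's inequality, with probability at least $1-1/m$,

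$$K!\,q_K(x^N)\le m2^K\prod_tP(x_t)\quad\text{for all }K.$$

Also $0\le\log(P/M)$ and $\mathbb E\log(P/M)\le K_0\sum_x(P-M)=O(\varepsilon)$. Hence with high probability $\sum_t\log(P/M)(x_t)=O(mN\varepsilon)$.

Comparison with the Bayes labelling gives $q_{\hat K}\ge\prod_tM(x_t)/R_{K_0}$. Therefore $\log(\hat K!/2^{\hat K})=O(mN\varepsilon+m\log N)$. ∎

## 3 SAMPLES BELOW THE CRITICAL SIZE

We must bound the likelihood that any clustering gains over $\prod_tM(x_t)$. We first show that a useful cluster is nearly a true class restricted to a box. We then bound the gain from leaving holes between such boxes.

### 3.1 BOUNDING THE GAIN: A SINGLE CLUSTER

Fix $\eta=(4K_0)^{-4}$.

**Lemma 3.** *There is $T=e^{O(\sqrt m)}$, $T\ge1$, such that for every product measure $g$ and every $a$, either $g\le T\mu_a$ everywhere, or $g\{\eta\le g/\mu_a\le1/\eta\}\le\eta|g|$.*

*Proof.* We use the inequality of Esseen (1968). If $Y_i$ are independent, with independent copies $Y_i'$, then $\sum_iY_i$ falls in any interval of length $u$ with probability at most an absolute constant times

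$$\Big(\sum_i\mathbb E\min\{1,(Y_i-Y_i')^2/u^2\}\Big)^{-1/2}.$$

Suppose that the second alternative fails, and draw $X$ from $g/|g|=\prod_iq_i$. Let $r_i=\max_vq_i(v)/p_{ai}(v)\in[1,1/\delta]$ and $Y_i=\log r_i-\log(q_i/p_{ai})(X_i)\ge0$. Then

$$\max_x(g/\mu_a)(x)=(g/\mu_a)(X)\,e^{\sum_iY_i}.$$

We have $\Pr(Y_i=0)\ge\delta$, so Esseen's inequality gives $\sum_i\mathbb E\min\{1,Y_i^2\}=O(1)$. A value of $X_i$ with $Y_i=y$ has probability at most $e^{-y}/\delta$, so $\mathbb E\max\{1,Y_i^2\}=O(1)$. Since $Y_i=\min\{1,Y_i\}\max\{1,Y_i\}$, Cauchy–Schwarz yields $\sum_i\mathbb EY_i=O(\sqrt m)$.

By Markov's inequality, some outcome has both $\sum_iY_i=O(\sqrt m)$ and $(g/\mu_a)(X)\le1/\eta$. This gives the first alternative. ∎

**Lemma 4.** *Let $g$ be a product measure, $\psi=\min\{g,(\sqrt g-\sqrt{\mu_a})^2\}$, and $\Lambda=\sum_x\psi(x)$. There are a box $S$ and $w\ge0$ such that $|g/\mu_a-1|\le w$ on $S$ and*

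$$H^2(g,\mu_a1_S)\le w^2\mu_a(S)+g(S^c)=O(m^3\Lambda).$$

*Proof.* The first inequality follows from the bound on $S$. For the second we may assume $g\ne0$. Let $r=O(m)$ be the size of a Hamming ball of radius one, and put $s=r\Lambda/|g|$. If $s\ge1/(Cm^2)$, with $C$ large, take $S=\emptyset$.

Otherwise, by averaging, there is an $x$ with $g(x)>0$ such that $\psi(y)\le sg(x)$ for all $y$ within distance one of $x$. Taking $y=x$ shows that $g(x)/\mu_a(x)=1+O(\sqrt s)$.

Let $S_i$ consist of the values $v$ for which the vector $y$, obtained from $x$ by setting coordinate $i$ to $v$, has $g(y)>sg(x)$. For such $y$,

$$\big(\sqrt{g(y)}-\sqrt{\mu_a(y)}\big)^2\le sg(x)=O(s)\,\mu_a(y),$$

so $g(y)/\mu_a(y)=1+O(\sqrt s)$. As $g/\mu_a$ is a product function, we may take $w=O(m\sqrt s)\le1/2$. Then $\mu_a(S)\le2|g|$, and $w^2\mu_a(S)=O(m^3\Lambda)$.

Every value outside $S_i$ has probability at most $s$ under $g/|g|$. Hence $g(S^c)=O(ms|g|)=O(m^2\Lambda)$. ∎

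### 3.2 BOUNDING THE GAIN: HOLES BETWEEN BOXES

The set left uncovered by some boxes is not a box. The next lemma shows that it still obeys a bound like (5) when the boxes nearly tile $\mathcal X$. The tree in part (a) adapts arguments of Ehrenfeucht and Haussler (1989) and Yannakakis (1991).

**Lemma 5.** *Let $B_1,\dots,B_K$ be boxes, $U$ the complement of their union, $f=1-\sum_k1_{B_k}$, and $\ell=\mu_a(|f|)$. Then:*

*(a) $\nu_a(U)\le m^{O(\log^22K)}\sqrt{\gamma\ell}$.*

*(b) For a weak source, $\nu_a(U)=O(e^{-\sigma m/4}\ell+K\gamma)$.*

*Proof of (a).* The set $U$ and every intersection $B_k\cap B_{k'}$ with $k\ne k'$ have $\mu_a$-mass at most $\ell$. Put $w=\lceil\log(2K)/\delta\rceil$ and $\tau=\delta^{-w}\ell$.

We split $\mathcal X$ recursively into boxes. At a box $S$, call $B_k$ *live* if $\mu_a(B_k\cap S)>\tau$. Stop if $\mu_a(S)\le2K\tau$, or if $S$ lies inside some $B_k$.

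Otherwise at least half of the mass of $S$ is covered, so some $B_k$ has $\mu_a(B_k\cap S)\ge\mu_a(S)/2K$. This box is live. It restricts $S$ in at least one and at most $w$ coordinates, because each restriction removes at least a fraction $\delta$ of the mass.

No other live box $B_{k'}$ meets $B_k\cap S$, since the intersection would have mass at least $\delta^w\mu_a(B_{k'}\cap S)>\ell$. Thus each such $B_{k'}\cap S$ is disjoint from $B_k$ in one of those coordinates. Choose among them a coordinate for which this happens most often. Split $S$ there into a *left* child, with the values that $B_k$ allows, and a *right* child with the other values.

A box that is not live never becomes live. A left step multiplies the number of other live boxes by at most $1-1/w$. So after $\lceil w\log K\rceil$ left steps at most one box is live, and then at most $w$ further left steps are possible.

Every path therefore has $O(\log^22K)$ left steps and length at most $\sum_in_i$. Hence there are $m^{O(\log^22K)}$ leaves. Those that meet $U$ have mass at most $2K\tau=(2K)^{O(1)}\ell$. Summing (5) over them proves (a).

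*Proof of (b).* Put $s_0=2^{-10}$, $A=2e/s_0$ and $t_0=A^{-14}/2$. Fix $b\ne a$, and let $\beta_i=\sum_v\sqrt{p_{ai}p_{bi}}$ and $\beta=\prod_i\beta_i$. Then $\beta\le e^{-\sigma m/2}$. Cauchy–Schwarz gives $\beta^2\le\varepsilon$, so $\beta^4\le\gamma$.

Write $\sqrt{p_{ai}p_{bi}}/\beta_i=p_{ai}(1+u_i)$, and put $Q_s=\prod_ip_{ai}(1+su_i)$ for $0\le s\le1$. Since $\min(\mu_a,\mu_b)\le\beta Q_1$ and $1_U\le|f|$, it suffices to prove

$$Q_1(|f|)=O(\beta^{-1/2}\ell+K\beta^3). \tag{7}$$

We bound $Q_s(|f|)$ for small $s$ and then extrapolate.

We have $|u_i|\le2t_0$. Under $p_{ai}$, the function $u_i$ has mean zero and variance $\beta_i^{-2}-1\le4\log(1/\beta_i)$. Using $(1+y)^{17}\le1+17y+2^{17}y^2$ for $|y|\le1$, we get for $s\le s_0$

$$Q_s\{Q_s/P_a>\beta^{-1/4}\}\le\beta^4P_a\big((Q_s/P_a)^{17}\big)\le\beta^{7/2}.$$

As $|f|\le K$, it follows that

$$Q_s(|f|)\le\beta^{-1/4}\ell/\delta+K\beta^{7/2}\qquad(0\le s\le s_0). \tag{8}$$

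Independently for each $i$, let $(Y_i,Y_i')$ be a maximal coupling of $p_{ai}$ and $p_{ai}(1+u_i)$. Define the random polynomial

$$F(s)=\sum_xf(x)\prod_i\big[(1-s)1(x_i=Y_i)+s1(x_i=Y_i')\big]=\sum_jF_js^j.$$

Then $\mathbb E|F(s)|\le Q_s(|f|)$ on $[0,1]$, with equality at $s=1$.

A box $S$ contributes to $F$, up to sign, the product over $i$ of

$$1(Y_i\in S_i)+s\big[1(Y_i'\in S_i)-1(Y_i\in S_i)\big].$$

The constant term has mean $p_{ai}(S_i)$. The coefficient of $s$ is nonzero with probability at most $2t_0(1-p_{ai}(S_i))$. Consequently

$$\sum_j(2t_0)^{-j}\,\mathbb E|F_j|\le K+1.$$

Take $d=\lfloor\log(1/\beta)/(4\log A)\rfloor$. Then $\sum_{j>d}\mathbb E|F_j|\le2K\beta^{7/2}$. Interpolate the part of $F$ of degree at most $d$ at the nodes $js_0/d$, $0\le j\le d$. The absolute values of the Lagrange weights at $s=1$ sum to at most

$$\sum_{j=0}^d\frac{(d/s_0)^d}{j!\,(d-j)!}\le A^d\le\beta^{-1/4}.$$

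Applying (8) at the nodes proves (7). ∎

### 3.3 BOUNDING THE GAIN: THE GENERAL CASE

Let $g_1,\dots,g_K$ be product measures of arbitrary masses, and let $G=\max_kg_k$. We measure their gain over $M$ by

$$\Psi=2\sum_xP\sqrt{G/M}-1-\sum_k|g_k|.$$

Put $k$ in the set $I_a$ if $a$ is the least class with $g_k\le T\mu_a$. If there is no such class, call $g_k$ *wild*. Let $G_a=\max_{k\in I_a}g_k$, which is zero if $I_a$ is empty. Define the *loss* $L$ by

$$L_a=H^2(G_a,\mu_a)+\sum_x\Big(\sum_{k\in I_a}g_k-G_a\Big),\qquad L=\sum_aL_a+\sum_{k\text{ wild}}|g_k|.$$

Let $D(g)$ be the minimum of $H^2(g,\mu_a1_S)$ over classes $a$ and boxes $S$.

**Proposition 1.** *We have $\sum_kD(g_k)=O(m^3L)$ and*

$$\Psi\le-L/2+K\gamma\,\Xi_K,$$

*where $\log\Xi_K=O(\sqrt m+\log m\,\log^22K)$. For a weak source, $\log\Xi_K=O(\sqrt m)$.*

*Proof.* We first separate the classes. Put $\rho_a=\sqrt{G_a/\mu_a}$ and $\xi=\sum_b\nu_b|\rho_b-1|$. Expanding the squares in $L$ gives

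$$\Psi+L=2\sum_x\Big(P\sqrt{G/M}-\sum_b\mu_b\rho_b\Big).$$

At a point where $M=\mu_a$, the summand equals

$$\sum_{b\ne a}\mu_b(\rho_a-\rho_b)+P\big(\sqrt{G/M}-\rho_a\big).$$

At such a point $\sum_{b\ne a}\mu_b|\rho_a-\rho_b|\le\xi$, which bounds the first term. For the second term we use $P\le K_0M$ and distinguish four cases.

1. If $G\le\eta M$, then $\rho_a\le\sqrt\eta$, and the term is at most $K_0\sqrt\eta\,M\le\frac18\mu_a(1-\rho_a)^2$. These points contribute at most $\frac18\sum_aL_a$.
2. If $G=G_b>\eta M$, then $\mu_b\ge\eta M/T$. The term is at most $K_0M|\rho_b-\rho_a|=O(T)\xi$.
3. If $G=g_k>M/\eta$ with $g_k$ wild, the term is at most $K_0\sqrt\eta\,g_k$. These points contribute at most $|g_k|/16$.
4. If $G=g_k$ is wild and $\eta M<g_k\le M/\eta$, the term is at most $K_0g_k/\sqrt\eta$. By Lemma 3 these points have $g_k$-mass at most $K_0\eta|g_k|$, so they contribute at most $|g_k|/16$.

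Altogether,

$$\Psi\le-\tfrac34L+O(T)\sum_a\nu_a(|\rho_a-1|). \tag{9}$$

Now fix $a$. For $k\in I_a$, let $\Lambda_k$ and $B_k$ be the number and the box of Lemma 4. At each point, bound $\psi$ by the square for the largest $g_k$, and by $g_k$ for the others. This shows $\sum_{k\in I_a}\Lambda_k\le L_a$. Since $D(g_k)\le|g_k|$ for wild $g_k$, the first claim follows.

Apply (5) on $B_k$, and apply (6) to the restrictions of $g_k$ to the at most $m$ boxes that partition $B_k^c$. This gives

$$\nu_a(|g_k/\mu_a-1_{B_k}|)=O\big(m^2\sqrt{T\gamma\Lambda_k}\big).$$

Let $U$ and $\ell$ be as in Lemma 5 for the boxes $B_k$, $k\in I_a$, padded with empty boxes. Pointwise,

$$|\rho_a-1|\le|\rho_a^2-1|\le1_U+\sum_{k\in I_a}|g_k/\mu_a-1_{B_k}|.$$

Therefore

$$\nu_a(|\rho_a-1|)\le\nu_a(U)+O\big(m^2\sqrt{TK\gamma L}\big). \tag{10}$$

It remains to bound $\ell$. If $I_a$ is empty, then $\ell=L_a$. Otherwise consider the arrays indexed by $I_a\times\mathcal X$ that have, for each $x$, a single nonzero entry, equal to $\sqrt{\mu_a(x)}$. The squared Euclidean distance to this set is $L_a$ for the array $\sqrt{g_k(x)}$, and it is $\ell$ for the array $\sqrt{\mu_a(x)}1_{B_k}(x)$. By the triangle inequality and Lemma 4, $\ell=O(m^3L)$.

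Insert Lemma 5 into (10), and (10) into (9). Each term of the form $u\sqrt L$ is at most $L/16+4u^2$. In the weak case we also use $Tm^3e^{-\sigma m/4}\to0$. This proves the bound on $\Psi$. ∎

### 3.4 FROM THE SOURCE TO THE SAMPLE

We transfer Proposition 1 to the data by rounding and an exponential moment bound, in the manner of Barron and Cover (1991).

Consider a cluster of size $h\ge1$, with attribute counts $f_{iv}$ and fitted measure $g$. Let $j=\lceil\sqrt h\rceil$ and $j_{iv}=\lceil\sqrt{f_{iv}}\rceil$. The *rounded* measure $g'$ is the product measure of mass $j^2/N$ whose $i$th marginal is proportional to $(j_{iv}^2)_v$. Rounding has two properties.

First, it decreases $\sum_{t\in\text{cluster}}\log g(x_t)-N|g|$ by $O(m)$. To see this, let

$$\Delta(u,u')=u\log(u/u')+u'-u\le(u'-u)^2/u'.$$

The decrease is at most $\Delta(h,j^2)+\sum_{i,v}\Delta(f_{iv},j_{iv}^2)$, and each term is at most 4.

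Second, the numbers $\sqrt{N|g|}$ and $\sqrt{Ng\{x_i=v\}}$ are within $O(1)$ of $j$ and $j_{iv}$. The same holds for $g'$, because $(\sum_vj_{iv}^2)^{1/2}=j+O(1)$.

Taking marginals cannot increase $H^2$. So for given $a$ and $S$, at most $(2r+C)^{O(m)}$ rounded measures satisfy $NH^2(g',\mu_a1_S)\le r^2$. There are $e^{O(m)}$ pairs $(a,S)$. Summing over integers $r$ gives, uniformly in $N$,

$$\sum_{g'\text{ rounded}}\exp\big(-ND(g')/Cm^3\big)\le m^{O(m)}. \tag{11}$$

**Proposition 2.** *With high probability, for all $K$ and all labellings with $K$ nonempty clusters,*

$$\log\hat P(x^N,c^N)-\sum_t\log M(x_t)\le-NL/4+NK\gamma\,\Xi_K+O(Km\log m),$$

*where $L$ is the loss of the rounded measures.*

*Proof.* Fix rounded measures $g_1',\dots,g_K'$ with maximum $G'$, and put

$$W=\sum_t\log(G'/M)(x_t)-N\Big(\sum_k|g_k'|-1\Big).$$

The inequality $u\le e^{u-1}$ gives $\mathbb Ee^{W/2}\le e^{N\Psi/2}$. By Proposition 1,

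$$\mathbb E\exp\tfrac12\big(W+NL/4-NK\gamma\Xi_K\big)\le e^{-NL/8}\le\prod_ke^{-ND(g_k')/Cm^3}.$$

By (11), the sum of these bounds over all $K$-tuples is $m^{O(Km)}$. So, except with probability $e^{-Km}$, every $K$-tuple satisfies

$$W\le-NL/4+NK\gamma\Xi_K+O(Km\log m).$$

Take a union bound over $K$. By the first property of rounding, the left side in the proposition is at most $W+O(Km)$. ∎

### 3.5 PROOF OF THEOREMS 1(a) AND 2

**Lemma 6.** *Let $N\ge m^4$ and $K_{\max}\ge K_0$. On the event of Proposition 2, if $\hat K\le K_0$, then $\hat K=K_0$. After renaming, the fitted measures then satisfy*

$$\omega:=\max_{a,x}|g_a/\mu_a-1|\le e^{O(\sqrt m)}\sqrt\gamma+O\big(m^{3/2}\sqrt{(\log N)/N}\big)=o(1).$$

*Proof.* By comparison with the Bayes labelling, the left side in Proposition 2 is at least $-\log R_{K_0}$. Hence

$$L\le e^{O(\sqrt m)}\gamma+O(m(\log N)/N)=o(m^{-2}).$$

An empty $I_a$ would give $L\ge\delta$. So every $I_a$ has exactly one element, and $H^2(g_a',\mu_a)\le L$. The mass and the marginals of $g_a$ therefore agree with those of $\mu_a$ up to factors $1+O(\sqrt L+N^{-1/2})$. Multiplying these factors gives the bound. ∎

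Now assume the hypotheses of Theorem 1(a), or the same hypotheses with a weak source and no upper limit on $K_{\max}$. In both cases $N\gamma\Xi_K\le1$ for every allowed $K$.

If $\hat K>K_0$, then Proposition 2 and comparison with the Bayes labelling give

$$\log R_{\hat K}-\log R_{K_0}=O(\hat Km\log m).$$

By Lemma 2, $N/\hat K\ge m^{\alpha-2}$. For a large enough constant $\alpha\ge4$, this contradicts Lemma 1. So $\hat K\le K_0$, and Lemma 6 gives $\hat K=K_0$.

A vector of class $a$ that receives the label $b\ne a$ has $g_b\ge g_a$, and hence $\mu_b\ge\mu_a/2$. The probability of drawing a vector with the latter property is $O(\varepsilon)$. Markov's inequality gives the bound on the number of wrong labels.

Finally, if $N\le1/\varepsilon$, then Lemma 2 gives $\hat K=O(m^2)$, so the upper limit on $K_{\max}$ has no effect. The identity $\gamma=\varepsilon^2$ for weak sources was proved in Section 2.3. ∎

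## 4 SAMPLES ABOVE THE CRITICAL SIZE

We now prove Theorem 1(b). A cluster loses vectors of its own class and gains vectors of other classes, and on any one box these two errors may cancel. We show that they cannot cancel on all boxes at once.

### 4.1 A BOX WITH LARGE OVERLAP

Let $(a,b)$ attain the outer maximum in (4), and put $Z_l=\log(\mu_a/\mu_l)$ for $l\ne a$.

**Lemma 7.** *There are a box $S$ and a nonempty $V\subseteq S$ such that $Z_b\le-1$ and all $|Z_l|\ge1$ on $V$, and*

$$\mu_a(V)^2\ge\gamma\mu_a(S)\,m^{-O(\sqrt m)}.$$

*Proof.* For a nonempty box $B$, let

$$\phi_B(\lambda)=2\log\sum_BP_a^\lambda P_b^{1-\lambda}-\log P_a(B).$$

The convex function $\max_B\phi_B$ is nonnegative at 0 and at 1. Its minimum $\log\gamma<0$ is therefore attained at an interior point $\lambda$.

Among the boxes that attain the maximum at $\lambda$, one has $\phi_B'(\lambda)\le0$ and one has $\phi_B'(\lambda)\ge0$. The maximization is separate in each coordinate, so we can pass between these two through maximizing boxes, changing one coordinate at a time. Each change moves the derivative by $O(1)$. Thus some $B$ has $\phi_B(\lambda)=\log\gamma$ and $\phi_B'(\lambda)=O(1)$.

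Under the product distribution proportional to $P_a^\lambda P_b^{1-\lambda}1_B$, the variable $Z_b$ has mean $O(1)$ and variance $O(m)$. So $V_0=B\cap\{|Z_b|\le C\sqrt m\}$ has probability at least $1/2$. On $V_0$ we have $\mu_a\ge e^{-O(\sqrt m)}P_a^\lambda P_b^{1-\lambda}$, whence

$$\mu_a(V_0)^2\ge\gamma\mu_a(B)e^{-O(\sqrt m)}.$$

Next we move the points of $V_0$ away from the class boundaries. By (3), the mean of $Z_l$ under $P_l$ is at most $-\sigma m+O(1)$. Hence at any point with $Z_l\ge-\sigma m/2$, some change of one coordinate lowers $Z_l$ by at least $\sigma/3$. Any change of one coordinate moves each $Z_{l'}$ by $O(1)$.

Starting from a point of $V_0$, lower $Z_b$ below $-\sqrt m$. Then treat the remaining classes $l\ne a$ in turn, with levels $m^{1/4},m^{1/8},\dots$. If $|Z_l|$ is below its level, lower $Z_l$ below minus that level. Later stages are too short to undo earlier ones, so the final point satisfies the required inequalities. In all, $O(\sqrt m)$ coordinates have changed.

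Record the changed coordinates with their old and new values. There are $m^{O(\sqrt m)}$ possible records, so one of them is shared by a fraction $m^{-O(\sqrt m)}$ of the mass of $V_0$. Let $V$ be the image of these points, and let $S$ be $B$ with the changed coordinates fixed at their new values. This lowers the mass of those points, and raises the mass of the box, by factors of at most $e^{O(\sqrt m)}$. ∎

### 4.2 PROOF OF THEOREM 1(b)

Suppose that $\hat K\le K_0$. Put $\kappa=Cm^2(\log N)/N$, so that $\kappa\le O(m^3)e^{-m^{4/5}}\gamma$. Lemma 6 gives $\hat K=K_0$ and $\omega\le e^{O(\sqrt m)}\sqrt\gamma$.

Let $\hat\mu$ give mass $1/N$ to each data vector of true class $a$, and let $\hat g$ give mass $1/N$ to each vector labelled $a$. Lemma 7 implies $\mu_a(S)\ge\mu_a(V)\ge\gamma m^{-O(\sqrt m)}\ge\kappa$. By Bernstein's inequality and a union bound over the $e^{O(m)}$ boxes, with high probability

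$$\hat\mu(V)\ge\mu_a(V)/2,\qquad|\hat\mu(B)-\mu_a(B)|\le\sqrt{\kappa\mu_a(B)}+\kappa\ \text{ for all boxes }B. \tag{12}$$

*No split is profitable.* Partition $\mathcal X$ into a box $B$ and at most $m$ other boxes, and split cluster $a$ accordingly. Give each piece $B'$ the product measure $g_a1_{B'}\,\hat g(B')/g_a(B')$. The log-likelihood increases by

$$N\sum_{B'}\hat g(B')\log\frac{\hat g(B')}{g_a(B')}\ge N\Big(\sqrt{\hat g(B)}-\sqrt{g_a(B)}\Big)^2.$$

By optimality, this is at most $\log R_{K_0+m}\le N\kappa$. Hence

$$|\hat g(B)-g_a(B)|=O\big(\sqrt{\kappa\mu_a(B)}+\kappa\big). \tag{13}$$

Let $\|F\|$ be the least value of $\sum_B|w_B|$ over representations $F=\sum_Bw_B1_B$ by boxes. This norm dominates the supremum norm. It is submultiplicative, because intersections of boxes are boxes. If $F$ vanishes outside $S$, we may take all the boxes inside $S$. Then (12) and (13) give

$$\hat\mu(F)-\hat g(F)\le O(\|F\|)\sqrt{\kappa\mu_a(S)}+\omega\,\mu_a(|F|). \tag{14}$$

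*A test function.* We construct an $F$ that violates (14), using the polynomials of Newman (1964) as in (Beigel, Reingold, & Spielman, 1995). Let $y_l=\log(g_a/g_l)/(Cm)$, with $C$ so large that $\|y_l\|\le1$. Put $J=\lceil m^{3/5}\rceil$, $s=m^{-1/4}$, and

$$p(y)=\prod_{j=0}^J(y+2^{-j})^{2K_0},\qquad\theta=\prod_{l\ne a}\big(p(y_l)+p(-y_l)\big)-2\prod_{l\ne a}p(y_l),\qquad F=\theta\,e^{-sZ_b}1_S.$$

Then $\|\theta\|=O(1)$ and $\|e^{-sZ_b}\|\le e^{O(m^{3/4})}$.

For $y\ge0$ we have $0\le p(-y)\le p(y)$. For $2^{-J}\le y\le1$ we have $p(-y)\le9^{-K_0}p(y)$, since some $2^{-j}$ is within a factor two of $y$. This has three consequences.

1. At a vector not labelled $a$, some $y_l\le0$. Then $p(y_l)+p(-y_l)\ge2p(y_l)$, and so $\theta\ge0$.
2. At a vector labelled $a$, all $y_l\ge0$. If all of them are at least $2^{-J}$, then $\theta\le0$. Otherwise some $l$ has $p(\pm y_l)\le\prod_j2^{2K_0(1-j)}$. In both cases $\theta\le2^{-J^2}$.
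3. On $V$ we have $y_b<0$, so no vector in $V$ is labelled $a$. Also all $|y_l|=\Omega(1/m)$ there. Hence $F\ge\theta\ge\frac12\prod_{l\ne a}p(|y_l|)\ge m^{-O(J)}$ on $V$.

Vectors of class $a$ that are labelled $a$ cancel in $\hat\mu-\hat g$. With $u=\sqrt{\gamma\mu_a(S)}\ge e^{-O(m)}$, the left side of (14) is therefore at least

$$m^{-O(J)}\hat\mu(V)-2^{-J^2}e^{O(m^{3/4})}\ge u\,e^{-O(m^{3/5}\log m)}.$$

For the right side, Hölder's inequality gives

$$\sum_x\mu_a^{1-2s}\mu_b^{2s}\le\Big(\sum_x\sqrt{P_aP_b}\Big)^{4s}\le e^{-2\sigma m^{3/4}}.$$

By Cauchy–Schwarz, $\mu_a(|F|)=O\big(\sqrt{\mu_a(S)}\,e^{-\sigma m^{3/4}}\big)$. So the right side of (14) is at most

$$u\Big(e^{O(m^{3/4})-m^{4/5}/2}+e^{O(\sqrt m)-\sigma m^{3/4}}\Big).$$

For large $m$ this is smaller than the left side, which is a contradiction. ∎

## 5 EXAMPLES

Consider two equally likely classes and binary attributes. Each attribute equals one with probability $p<1/2$ in class 1, and with probability $1-p$ in class 2. Then $\varepsilon=(4p(1-p))^{m/2}$.

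If $p\ge1/4$, the full set attains the inner maximum in (4) at $\lambda=1/2$. The critical size of Theorem 1 is then $1/\varepsilon^2=(4p(1-p))^{-m}$. For small $p$, the choice $\lambda=3/4$ gives

$$\gamma\le\big(\sqrt p\,(1+\sqrt p)^2\big)^m. \tag{15}$$

*Proof of Theorem 3.* Take $p=10^{-4}$, $j=3^r$ and $m=6j$. Group $4j$ of the attributes into $j$ blocks of four, and call a block *hit* if it contains a one. Let $U$ be the set where all blocks are hit and the other $2j$ attributes equal one. Points of $U$ have at least $m/2$ ones, so $\mu_2\ge\mu_1$ on $U$. Moreover,

$$\mu_1(U)\ge\tfrac12\,4^jp^{m/2}(1-p)^m.$$

We partition $U^c$ into far fewer than $4^j$ boxes. The tool is the partition of $\{0,1\}^3\setminus\{111\}$ into $000$, $01*$, $*01$ and $1{*}0$, which is familiar from the study of unambiguous decision procedures (Savický, 2002).

The event that $3^r$ given blocks are all hit is a disjoint union of $4^{3^r}$ boxes, obtained by locating the first one in each block. Let $k_r$ count the boxes in our partition of its complement, so that $k_0=1$. Applying the displayed partition to three groups of $3^r$ blocks gives

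$$k_{r+1}=k_r^3+3k_r4^{3^r},\qquad\text{and hence}\qquad k_{r+1}+2^{3^{r+1}}\le\big(k_r+2^{3^r}\big)^3.$$

Thus $k_r\le3^j$. Splitting first by the first zero among the other attributes, we partition $U^c$ into at most $3^j+2j$ boxes.

Use as clusters $\mu_2$ and the restrictions of $\mu_1$ to these boxes, all divided by $1-\mu_1(U)$. These $K=O(3^j)$ measures have total mass one, and their maximum is $M/(1-\mu_1(U))$ everywhere. So the log-likelihood exceeds $\sum_t\log M(x_t)$ by at least $N\mu_1(U)$. By (15),

$$\frac{N\mu_1(U)}K=\Omega\bigg(\Big(\frac{(4/3)^{1/6}(1-p)}{1.02\,(1+\sqrt p)^2}\Big)^m\bigg)=\Omega(1.008^m),$$

whereas $(\log R_K)/K=O(m^2)$.

By Theorem 1(a) and Proposition 2, with high probability the best clustering with at most $\exp(m^{1/3})$ clusters has two clusters and gains only $O(m\log m)$. It is therefore not the unrestricted minimizer. ∎

## 6 CONCLUSION AND FUTURE WORK

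For sources satisfying (3), clustering by the Naive Bayes stochastic complexity is correct over an exponentially long range of sample sizes, and it overestimates the number of clusters afterwards. We determined the end of this range, up to subexponential factors, for searches allowing between $K_0+m$ and $\exp(m^{1/3})$ clusters, and for the unrestricted search when the attributes are weak. The failure occurs with the exact regret and a correct model, so a better approximation of the regret cannot remove it. Its cause is that each vector is coded with a single label.

For strong attributes and an unrestricted search, our results place the onset of failure only between $1/\varepsilon$ and $1/\gamma$, again up to subexponential factors. Theorem 3 suggests that its location depends on how economically sets can be partitioned into boxes. It would also be useful to find a realistic value of $t_0$, and to learn how sharp the transition is for a few dozen attributes, where our asymptotic bounds give no numerical guidance.
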